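# A Fourth-Root Lower Bound for All-or-Nothing Multicommodity Flow in Acyclic Digraphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the all-or-nothing multicommodity flow problem one selects as many terminal pairs as possible so that each can send a full unit of splittable flow. Chekuri, Khanna and Shepherd gave a poly-logarithmic approximation for undirected graphs that violates no capacity. We show that in directed graphs the loss is at least about $n^{1/4}$. The flow relaxation has integrality gap $\Omega(n^{1/4}/\log^{19}n)$, and no $n^{1/4-\epsilon}$-approximation exists unless NP = ZPP. Both bounds hold in acyclic graphs of maximum degree three with unit capacities, where each pair has a unique path. They persist under any congestion below 2. The best earlier exponents that we know of are at most $1/14$ for the gap and $1/22$ for hardness. We also give an $O(n^{1/3})$-approximation for the same class of instances.

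**Keywords:** All-or-Nothing Flow, Directed Graphs, Hardness of Approximation, Integrality Gap, Velocity Averaging.

## 1. INTRODUCTION

### 1.1 Background

When a network cannot carry every request, the number of requests that it can accept depends on whether traffic may be split. If each request needs a single path, we have the edge-disjoint paths problem (EDP). Its flow relaxation can overestimate the optimum by a factor $\Omega(\sqrt n)$ [14]. Chekuri, Khanna and Shepherd [8] studied the all-or-nothing problem (AN-MCF), in which an accepted request must be served in full but may use many paths. They proved that in undirected graphs the gap then drops to $O(\log^3 n\log\log n)$.

Their model allows directed graphs, but their algorithm does not. It spreads the flow of a terminal over a connected cluster of other terminals, using edges in whichever direction is convenient. Some polynomial loss is known to be unavoidable in directed graphs [10]. However, the known exponent is far below the exponent $1/2$ for directed EDP [16]. This leaves open the possibility that splitting removes most of the difficulty in directed graphs too. We show that at least half of that exponent remains.

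### 1.2 All-or-Nothing Flows in Directed Graphs

An instance consists of a digraph $G$ with $n$ nodes and $m$ arcs, and pairs $(s_i,t_i)$ with $s_i\ne t_i$ for $1\le i\le k$. All capacities, demands and weights in this paper equal 1. A set of pairs is *routable* if a feasible multicommodity flow sends one unit for each of its members. Let INT be the largest size of a routable set. Let OPT be the value of the linear relaxation, in which each pair may send any amount in $[0,1]$.

We call an instance *rigid* if $G$ is acyclic and has exactly one $s_i$–$t_i$ path $P_i$ for every $i$. In a rigid instance, a set is routable exactly when its paths are arc-disjoint. Since loads are integers, allowing any congestion below 2 changes nothing.

**THEOREM 1.1.** *For infinitely many $n$ there is a rigid $n$-node instance of maximum degree three with $\mathrm{OPT}/\mathrm{INT}=\Omega(n^{1/4}/\log^{19}n)$.*

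**THEOREM 1.2.** *Fix $0<\epsilon<1/4$. Unless* NP = ZPP, *directed* AN-MCF *has no deterministic polynomial-time $n^{1/4-\epsilon}$-approximation, even on rigid instances of maximum degree three. The same holds for randomized algorithms unless* NP ⊆ BPP.

Both theorems follow from one reduction, which encodes the independence number $\alpha(H)$ of an arbitrary graph $H$ up to a poly-logarithmic factor.

**THEOREM 1.3.** *There is a randomized polynomial-time algorithm that takes a graph $H$ on $L=4^h$ vertices and returns a rigid instance of maximum degree three, with $k=L^3$ pairs and $2k\le n=O(L^4h^5)$ nodes, such that:*

*(i) always, $\mathrm{OPT}\ge L^3/2$ and $\mathrm{INT}\ge\alpha(H)L^2/2$;*

*(ii) with probability $1-o(1)$ as $h\to\infty$, $\mathrm{INT}=O(\alpha(H)L^2h^{17})$.*

The construction also shows that the undirected theorem of [8] depends on the freedom to take detours.

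**COROLLARY 1.4.** *The bounds of Theorems 1.1 and 1.2 hold in undirected graphs of maximum degree three if every pair is restricted to its shortest paths.*

Unique paths cannot give the exponent $1/2$ of EDP.

**THEOREM 1.5.** *In a rigid instance with $m$ arcs, a routable set of size $\Omega(\mathrm{OPT}/m^{1/3})$ can be found in polynomial time.*

Thus the correct exponent for rigid instances of bounded degree lies between $1/4$ and $1/3$. We do not determine it, and we make no claim for congestion 2 or more.

**Outline of the construction:** Each pair follows a straight trajectory in $\mathbb R^3$ whose velocity lies on a paraboloid. Two trajectories may share an arc when they come close, even if they do not meet. Convexity charges more for a change of trajectory than such a near miss can repay, so paths stay unique.

The main difficulty is that nearly parallel trajectories must also obstruct each other. Otherwise, those with similar directions would form a large routable set. We therefore allow a wider miss at a smaller angle, and space such junctions further apart. An averaging lemma from kinetic theory shows that a dense set of trajectories cannot avoid conflicts at all angles at once. A random sample of $L^3$ trajectories inherits this property.

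### 1.3 Related Work

For undirected AN-MCF, the ratio of [8] was improved to $O(\log^2k)$ in [9]. Andrews et al. [2] proved hardness $\log^{1/2-\epsilon}n$, assuming that NP has no quasi-polynomial-time Las Vegas algorithms. Chekuri and Ene [7] obtained a poly-logarithmic ratio with constant congestion for digraphs with symmetric demands.

The closest earlier work is that of Chuzhoy, Guruswami, Khanna and Talwar [10]; see also [11]. They proved an $n^{\Omega(1/c)}$ gap and hardness for directed routing with congestion $c$. The use of unique paths to transfer such bounds to AN-MCF is due to them. In the exposition [6], the exponents for a constant congestion parameter $c\ge1$ are $1/(3c+11)$ for the gap and $1/(3c+19)$ for hardness. Chalermsook, Laekhanukit and Nanongkai [5] later proved $n^{1/2-\epsilon}$ hardness for EDP in acyclic graphs. Their argument concerns integral paths in a grid with many routes per pair, and does not bound splittable flows.

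Our proof borrows several ideas.

- Convexity is a standard source of unique paths [13, 18]; see [4] for a general treatment. Bodwin and Hoppenworth [3] use it to obtain an exponent $1/4$ for shortcut sets. We need a different property, namely that every large subfamily of the paths contains two that share an arc.
- Lemma 2.1 is a form of the velocity averaging lemma of Golse, Lions, Perthame and Sentis [15]. We include a proof.
- We decompose pairs of directions and rescale as in bilinear restriction theory [21]. Comparing incidence counts at different resolutions is the idea of the high-low method; see [12].
- The sampling step uses the algorithm of Kleitman and Winston [19], in the spirit of the Ramsey constructions of Alon and Rödl [1].

## 2. PRELIMINARIES

### 2.1 Notation and Terminology

Implicit constants are absolute, and $h$ is sufficiently large. We write $|\cdot|$ for Euclidean length, cardinality or Lebesgue measure, as appropriate. We use three known facts.

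*Motzkin–Straus* [20]. For nonnegative numbers $g_a$ indexed by the vertices of $H$,
$$\Big(\sum_a g_a\Big)^2\le\alpha(H)\Big(\sum_a g_a^2+\sum_{a\sim a'}g_ag_{a'}\Big),\tag{1}$$
where the last sum is over ordered adjacent pairs.

*Håstad and Zuckerman* [17, 22]. For each fixed $0<\epsilon<1/2$, it is NP-hard to distinguish $N$-vertex graphs with $\alpha\ge N^{1-\epsilon}$ from those with $\alpha\le N^\epsilon$.

*Chernoff bound.* If $Y$ is a sum of independent indicators and $b\ge6\,\mathbb EY$, then $\Pr[Y\ge b]\le2^{-b}$.

### 2.2 Rays and Levels

For $v\in\mathbb R^2$ let $\Gamma(v)=(v,|v|^2)\in\mathbb R^3$. A *ray* is a triple $r=(v,x,z)\in[0,1)^2\times[0,1)^2\times[0,1)$. Its *direction* is $v$, and its position at time $\theta$ is
$$(X_r(\theta),Z_r(\theta))=(x,z)+\theta\,\Gamma(v).$$
For rays $r,r'$ with directions $v,v'$, define
$$D(r,r')=Z_r(\theta)-Z_{r'}(\theta)-(v+v')\cdot\big(X_r(\theta)-X_{r'}(\theta)\big).\tag{2}$$
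This does not depend on $\theta$, because $|v|^2-|v'|^2=(v+v')\cdot(v-v')$.

For $0\le j\le h$ put $\phi_j=2^{-j}$ and $\tau_j=4^j/L$. Then
$$\phi_j^2\tau_j=1/L\quad\text{and}\quad\tau_j\le1.$$
A *$j$-square* is a half-open dyadic subsquare of $[0,1)^2$ of side $\phi_j$. Two squares *touch* if their closures intersect. An ordered pair $(q,q')$ of $j$-squares, $1\le j\le h$, is *separated* if they do not touch but their parents do. In that case we say that any $v\in q$ and $v'\in q'$ have *level* $j$. We will use the following immediate facts.

- For a separated pair of $j$-squares, $|v-v'|\ge\phi_j$ for all $v\in q$ and $v'\in q'$, and $q\cup q'$ has diameter at most $6\phi_j$.
- A square forms a separated pair with at most 36 other squares.
- The products $q\times q'$, taken over all separated pairs and all touching pairs of $h$-squares, partition $[0,1)^2\times[0,1)^2$.

### 2.3 Averaging over Directions

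**LEMMA 2.1.** *Let $F(v,y)$ be a bounded measurable function of bounded support on $\{v\in\mathbb R^2:|v|\le6\}\times\mathbb R^3$. Let $c\in\mathbb R^3$, and put*
$$g(\theta,y)=\int F\big(v,\;y-\theta(\Gamma(v)+c)\big)\,dv .$$
*Let $\Pi$ replace a function of $y$ by its averages over the cubes of a grid of side $\tau$. For every interval $I$ of length one,*
$$\int_I\int|g-\Pi g|^2\,dy\,d\theta=O(\tau)\,\|F\|_2^2 .$$

PROOF. Hats denote the unitary Fourier transform in $y$. Fix $\theta$. On a cube $Q$ we have
$$\int_Q|g-\Pi g|^2=\frac1{2\tau^3}\iint_{Q\times Q}|g(y)-g(y')|^2\,dy\,dy'.$$
Sum over the cubes, and use Plancherel's theorem and $|e^{i\lambda}-1|^2\le2|\lambda|$. This gives
$$\|g-\Pi g\|_2^2\le\frac1{2\tau^3}\int_{[-\tau,\tau]^3}\|g(\cdot+d)-g\|_2^2\,dd=O(\tau)\int|\omega|\,|\hat g(\theta,\omega)|^2\,d\omega .$$
It therefore suffices to prove, for $\omega\neq0$, that
$$\int_I|\hat g(\theta,\omega)|^2\,d\theta=O(1/|\omega|)\int|\hat F(v,\omega)|^2\,dv.\tag{3}$$

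We first show that for every real $\lambda$, the set of $v$ with $|v|\le6$ and $|\omega\cdot\Gamma(v)-\lambda|\le1$ has area $O(1/|\omega|)$. Write $\omega=(\omega',\omega_3)$. If $|\omega_3|\ge|\omega|/100$, completing the square places the set in an annulus or disc of area at most $2\pi/|\omega_3|$. Otherwise, the derivative of $\omega\cdot\Gamma(v)$ in the direction of $\omega'$ is at least $|\omega'|-12|\omega_3|\ge|\omega|/2$ throughout $|v|\le6$. Every chord in that direction then meets the set in length at most $4/|\omega|$, which gives the area bound.

Now $|\hat g(\theta,\omega)|=\big|\int\hat F(v,\omega)e^{-i\theta\,\omega\cdot\Gamma(v)}dv\big|$. Bound the indicator of $I$ by $e^{1-(\theta-\theta_0)^2}$, where $\theta_0\in I$. Expanding the square and integrating in $\theta$ bounds the left side of (3) by a constant times
$$\iint|\hat F(v,\omega)|\,|\hat F(v',\omega)|\,e^{-(\omega\cdot\Gamma(v)-\omega\cdot\Gamma(v'))^2/4}\,dv\,dv'.$$
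By the area bound, the exponential has integral $O(1/|\omega|)$ in either variable over the disc of radius 6. Bounding the product of the other two factors by the mean of their squares gives (3). ■

For a measurable set $U$ of rays, define its *density*
$$g_U(\theta,y)=\int\mathbf 1_U\big(v,\;y-\theta\Gamma(v)\big)\,dv .$$
The integral of $g_U(\theta,\cdot)$ over a region is the measure of the rays of $U$ that lie in the region at time $\theta$. If all directions of $U$ lie in a square $q$, then $g_U\le|q|$.

For each separated pair $(q,q')$ of $j$-squares, fix $v_0\in q$ and consider the linear map
$$A(X,Z)=\big(X/\phi_j,\ (Z-2v_0\cdot X)/\phi_j^2\big).$$
The *cells* of $(q,q')$ are the preimages under $A$ of the cubes of a grid of side $\tau_j$. Within a cell, $X$ ranges over a square of side $\phi_j\tau_j$, and $Z-2v_0\cdot X$ ranges over an interval of length $1/L$. A cell therefore has volume $\tau_j/L^2$. Let $\Pi_{qq'}$ denote averaging over these cells.

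**LEMMA 2.2.** *Let $(q,q')$ be separated, and let all directions of $U$ lie in $q\cup q'$. For every interval $I$ of length one,*
$$\int_I\int|g_U-\Pi_{qq'}g_U|^2\,dy\,d\theta=O(|U|/L).$$

PROOF. Write $\phi=\phi_j$ and $v=v_0+\phi\bar v$, so that $|\bar v|\le6$. Then $A\Gamma(v)=\Gamma(\bar v)+c$, where $c=(v_0/\phi,\,-|v_0|^2/\phi^2)$.

Apply Lemma 2.1 to $F(\bar v,\bar y)=\mathbf 1_U(v_0+\phi\bar v,A^{-1}\bar y)$. The resulting function $g$ satisfies $g_U(\theta,y)=\phi^2g(\theta,Ay)$. Since $\det A=\phi^{-4}$, we have $\|F\|_2^2=\phi^{-6}|U|$. The integral in the statement is thus $\phi^8\cdot O(\tau_j)\cdot\phi^{-6}|U|=O(|U|/L)$. ■

## 3. CONSTRUCTION

### 3.1 Starting Point

Let $H$ have $L=4^h$ vertices, and write $\alpha=\alpha(H)$. Set
$$k=L^3,\qquad p=(256h^2)^{-2},\qquad M=\lceil4p^{-1}\ln k\rceil,\qquad T=256(M+1).$$
Both $M$ and $T$ are $O(h^5)$. Time runs from $0$ to $T$. The *epochs* are the intervals $[256\nu,256\nu+1)$ for $\nu=1,\dots,M$.

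Let $\mathcal R$ be the set of all rays whose five coordinates are multiples of $L^{-2}$, each taken with every possible *label* in $V(H)$. Thus $|\mathcal R|=L^{11}$. Let $\mu$ be the uniform probability measure on $\mathcal R$.

Let $\theta$ be a multiple of $\tau_j$ that lies in an epoch. Two members $r,r'$ of $\mathcal R$ *conflict at $(j,\theta)$* if their labels are adjacent in $H$, their directions have level $j$, and
$$|X_r(\theta)-X_{r'}(\theta)|\le10\,\phi_j\tau_j,\qquad|D(r,r')|\le20/L.\tag{4}$$
They *conflict in epoch $I$* if this holds for some $j$ and some such $\theta\in I$. Both relations are symmetric.

The instance is built as follows. All random choices are independent and uniform.

(a) Draw $r_1,\dots,r_k$ from $\mathcal R$. If some label occurs fewer than $L^2/2$ times, skip steps (b) and (c).

(b) For each index $i$ and each epoch, choose a level $j\in\{1,\dots,h\}$ and a residue modulo 256. Consider each time $\theta$ in the epoch for which $\theta/\tau_j$ is an integer with that residue. At that time, $i$ *nominates* a random index $i'$ such that $r_i$ and $r_{i'}$ conflict at $(j,\theta)$, if there is one.

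(c) Whenever $i$ and $i'$ nominate each other at the same time, create an arc on two new nodes. This arc is a *junction* of $i$ and $i'$. It has the time and level of the conflict.

(d) For each $i$, create new nodes $s_i$ and $t_i$. Add arcs, said to be *owned* by $i$, to form a path $P_i$ that starts at $s_i$, traverses the junctions of $i$ in order of time, and ends at $t_i$.

An index has at most one junction at any time, and at most $ML$ in total. Hence the graph is acyclic, has maximum degree three, and satisfies $2k\le n\le k(ML+2)=O(L^4h^5)$.

Each arc lies on at most two of the paths $P_i$, so $\mathrm{OPT}\ge k/2$. Paths whose labels lie in an independent set of $H$ are disjoint. If the test in (a) is passed, this gives $\mathrm{INT}\ge\alpha L^2/2$. If it fails, all $k$ paths are disjoint and the same bound holds. This proves part (i) of Theorem 1.3.

### 3.2 Uniqueness of Paths

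**LEMMA 3.1.** *For every outcome of the construction, $P_i$ is the only path from $s_i$ to $t_i$.*

PROOF. Give a junction of level $j$ and time $\theta$ the *window* $[\theta-64\tau_j,\theta+64\tau_j]$. All windows lie in $[0,T]$. The windows of the junctions of any one index are disjoint. Indeed, two such junctions in the same epoch have a common level $j$ and are at least $256\tau_j$ apart. Junctions in different epochs are at least 255 apart.

Let $w$ be the direction of $r_i$. For a ray $r$ with direction $v$, define
$$\Phi_r(\theta)=Z_r(\theta)-2w\cdot X_r(\theta)+|w|^2\theta.$$
Its derivative in $\theta$ is $|v-w|^2\ge0$.

View an $s_i$–$t_i$ path as a traveller who, from time $0$ to time $T$, follows the ray of the owner of the current arc. The traveller may switch rays at a junction. We track the value of $\Phi$ on the current ray. The journey starts and ends on $r_i$, where $\Phi$ is constant, so the total change is zero.

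Consider a switch from $r$ to $r'$ at a junction of level $j$ and time $\theta$. Put $\rho=|v-w|$ and $\rho'=|v'-w|$, so that $\rho+\rho'\ge\phi_j$. By (2),
$$\Phi_r(\theta)-\Phi_{r'}(\theta)=D(r,r')+(v+v'-2w)\cdot\big(X_r(\theta)-X_{r'}(\theta)\big).$$
By (4), the switch therefore decreases $\Phi$ by at most
$$20\phi_j^2\tau_j+10(\rho+\rho')\phi_j\tau_j\le30(\rho+\rho')^2\tau_j\le60(\rho^2+\rho'^2)\tau_j.$$

The traveller spends the first half of the window on $r$ and the second half on $r'$. This increases $\Phi$ by $64(\rho^2+\rho'^2)\tau_j$, so the net change over the window is strictly positive.

Consecutive switches occur at junctions of a common index, so their windows are disjoint. Outside these windows $\Phi$ does not decrease. Since the total change is zero, there is no switch, and the path is $P_i$. ■

### 3.3 Dense Sets Contain Many Conflicts

**LEMMA 3.2.** *There is an absolute constant $C_0\ge1$ such that the following holds with $W=C_0\alpha T^3$. Let $I$ be an epoch, and let $S\subseteq\mathcal R$ have measure $\sigma\ge hW/L$. Then the ordered pairs in $S\times S$ that conflict in $I$ have $(\mu\times\mu)$-measure at least $\sigma^2/(WL^2)$.*

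PROOF. Let $\kappa$ be the measure of these pairs. For a label $a$, let $U_a$ be the set of real rays which, when their coordinates are rounded down to multiples of $L^{-2}$, give a member of $S$ with label $a$. Then $L^{-1}\sum_a|U_a|=\sigma$. Let $U_{a,q}$ be the part of $U_a$ with direction in $q$. Write $g_a$ and $g_{a,q}$ for the corresponding densities. Norms and inner products below are those of $L^2(I\times\mathbb R^3)$.

At each time in $I$, the function $L^{-1}\sum_ag_a$ has integral $\sigma$ and is supported in a box of volume $O(T^3)$. By Cauchy–Schwarz and (1),
$$\Omega\Big(\frac{\sigma^2}{\alpha T^3}\Big)\le\frac1{L^2}\sum_a\|g_a\|^2+\frac1{L^2}\sum_{a\sim a'}\langle g_a,g_{a'}\rangle.\tag{5}$$
Since $0\le g_a\le1$, we have $\|g_a\|^2\le|U_a|$. The first term on the right is thus at most $\sigma/L$.

For the second term, write $\langle g_a,g_{a'}\rangle=\sum\langle g_{a,q},g_{a',q'}\rangle$. The sum runs over the separated pairs and the touching pairs of $h$-squares.

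*Touching pairs.* An $h$-square has area $1/L$ and touches at most nine $h$-squares. Using $g_{a',q'}\le1/L$, these pairs contribute at most $9\sigma/L$ to (5).

*Separated pairs.* Let $(q,q')$ be a separated pair of $j$-squares. Write $g=g_{a,q}$, $g'=g_{a',q'}$ and $\Pi=\Pi_{qq'}$. As $\Pi$ is an orthogonal projection,
$$\langle g,g'\rangle=\langle\Pi g,\Pi g'\rangle+\langle g-\Pi g,\ g'-\Pi g'\rangle.$$
By Lemma 2.2, the last term is $O\big((|U_{a,q}|+|U_{a',q'}|)/L\big)$. There are $h$ levels, and each square has at most 36 partners. These error terms therefore contribute $O(h\sigma/L)$ to (5).

Since a cell has volume $\tau_j/L^2$,
$$\langle\Pi g,\Pi g'\rangle=\frac{L^2}{\tau_j}\int_{U_{a,q}}\int_{U_{a',q'}}\big|\{\theta\in I:\ r,r'\text{ lie in one cell at time }\theta\}\big|\,dr'\,dr.\tag{6}$$
While two rays share a cell, $|X_r-X_{r'}|\le\sqrt2\,\phi_j\tau_j$. Their relative speed in $X$ is at least $\phi_j$, so the integrand is at most $3\tau_j$.

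Suppose that $r$ and $r'$ share a cell at some time $\theta\in I$. Let $\Delta X$ and $\Delta Z$ be the differences of their coordinates at that time. Then
$$|D(r,r')|\le|\Delta Z-2v_0\cdot\Delta X|+|2v_0-v-v'|\,|\Delta X|\le\frac{1+12\sqrt2}{L}\le\frac{18}L.$$
Let $\theta'$ be the largest multiple of $\tau_j$ that is at most $\theta$. It lies in $I$, and
$$|X_r(\theta')-X_{r'}(\theta')|\le(\sqrt2+6)\phi_j\tau_j\le8\phi_j\tau_j.$$
Rounding the two rays preserves their level. It changes each of these two quantities by $O(TL^{-2})$, which is less than $1/L\le\phi_j\tau_j$. So the rounded rays satisfy (4), and they conflict in $I$ because $a\sim a'$.

The products $q\times q'$ are disjoint, so the terms (6) contribute at most $3L^2\kappa$ to (5). Altogether,
$$\Omega\Big(\frac{\sigma^2}{\alpha T^3}\Big)\le3L^2\kappa+O\Big(\frac{h\sigma}L\Big).$$
If $C_0$ is large enough and $\sigma\ge hW/L$, the last term is at most half of the left side, and $\kappa\ge\sigma^2/(WL^2)$ follows. ■

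### 3.4 Passing to the Sample

**LEMMA 3.3.** *There is a positive integer $B=O(\alpha L^2h^{17})$ such that the following holds with probability $1-o(1)$. For every epoch $I$, every set of more than $B$ indices contains two whose rays conflict in $I$.*

PROOF. Fix $I$; all conflicts in this proof are conflicts in $I$. Put $\beta=hW/L$ and $\ell=\lceil WL^2\ln L\rceil$.

Given a set $J\subseteq\mathcal R$, start with $S=\mathcal R$ and repeat the following step while $\mu(S)\ge\beta$. Take the member $r$ of $S$ that conflicts with the most members of $S$, breaking ties by a fixed order, and delete it from $S$. If $r\in J$, also *record* $r$ and delete every ray that conflicts with it. Let $R(J)$ be the set of recorded rays, and let $S(J)$ be the final set.

By Lemma 3.2, each recording step deletes at least a $1/(WL^2)$ fraction of $S$. After $\ell$ such steps we would have $\mu(S)\le1/L<\beta$, so $|R(J)|\le\ell$. The runs on $J$ and on $R(J)$ are identical. If $J$ has no conflicts, each of its members is either recorded or never deleted. Hence
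$$J\subseteq R(J)\cup S(R(J)).\tag{7}$$

For a set $E$ of at most $\ell$ indices, let $R_E=\{r_i:i\in E\}$ and $C_E=R_E\cup S(R_E)$. The set $C_E$ depends only on the samples indexed by $E$, and
$$\mu(C_E)\le\ell/L^{11}+\beta\le2\beta.$$
Let $b=\lceil\max\{12\beta k,\ 2\ell\log_2(k+1)\}\rceil$. Condition on the samples indexed by $E$. By the Chernoff bound, the probability that at least $b$ of the other samples lie in $C_E$ is at most $2^{-b}\le(k+1)^{-2\ell}$.

There are at most $(k+1)^\ell$ sets $E$ and $M$ epochs. So with probability $1-o(1)$, none of these events occurs. By (7), the rays of any conflict-free set of indices lie in some $C_E$, and the set then has at most $B=\ell+b$ members. Finally, $B=O(WL^2h^2)=O(\alpha L^2h^{17})$. ■

**LEMMA 3.4.** *With probability $1-o(1)$, every label occurs at least $L^2/2$ times, and for all $i,j,\theta$ at most $h$ indices have rays that conflict with $r_i$ at $(j,\theta)$.*

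PROOF. The number of occurrences of a label has mean $L^2$ and variance at most $L^2$. Chebyshev's inequality and a union bound over the $L$ labels give the first claim.

For the second, fix $r_i$, $j$ and $\theta$. A conflicting ray $(v',x',z')$ has $v'$ in a disc of radius $6\phi_j$. Given $v'$, it has $x'$ in a disc of radius $10\phi_j\tau_j$. Given both, it has $z'$ in an interval of length $40/L$. All these lengths exceed the mesh $L^{-2}$, so a random ray conflicts with probability $O(\phi_j^4\tau_j^2/L)=O(L^{-3})$.

Since $k=L^3$, the probability of $h$ or more conflicting indices is at most $O(1)^h/h!$. There are only $2^{O(h)}$ triples $(i,j,\theta)$, so a union bound finishes the proof. ■

PROOF OF THEOREM 1.3. The instance is rigid by Lemma 3.1, and only part (ii) remains. Fix a sample that satisfies Lemmas 3.3 and 3.4.

A given conflict becomes a junction if both indices choose its level and its residue, and then nominate each other. This has probability at least $(256h^2)^{-2}=p$. The event depends only on the choices of these two indices in that epoch.

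Consider a set of $3B$ indices. In each epoch it contains $B$ disjoint conflicting pairs, since a smaller maximal matching would leave more than $B$ indices without a conflict. This gives $MB$ independent chances to create a junction within the set. So the set is routable with probability at most
$$(1-p)^{MB}\le k^{-4B}.$$
There are at most $k^{3B}$ such sets. Hence $\mathrm{INT}<3B$ with probability at least $1-1/k$. ■

### 3.5 Integrality Gap and Hardness

PROOF OF THEOREM 1.1. Apply Theorem 1.3 to the complete graph. Some outcome has $\mathrm{OPT}/\mathrm{INT}=\Omega(L/h^{17})$. The bound follows because $L=\Omega(n^{1/4}/h^{5/4})$ and $h=O(\log n)$. ■

PROOF OF THEOREM 1.2. Take an $N$-vertex graph with either $\alpha\ge N^{1-\epsilon}$ or $\alpha\le N^\epsilon$. Add vertices adjacent to all others until the order is a power $L<4N$ of four. This does not change $\alpha$. Apply Theorem 1.3 and run the supposed approximation algorithm.

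In the first case it always routes at least
$$\frac{N^{1-\epsilon}L^2}{2n^{1/4-\epsilon}}\ge L^{2+3\epsilon-o(1)}$$
pairs. In the second case, with probability $1-o(1)$, no solution routes more than $L^{2+\epsilon+o(1)}$ pairs. Comparing the output with $L^{2+2\epsilon}$ shows that NP ⊆ coRP, which implies NP = ZPP. If the approximation algorithm is randomized, the same test gives NP ⊆ BPP. ■

PROOF OF COROLLARY 1.4. All junction times are multiples of $1/L$. Put the sources in layer $0$ and the sinks in layer $2LT$. Put the two ends of a junction of time $\theta$ in layers $2L\theta$ and $2L\theta+1$. Subdivide the owned arcs so that every arc joins consecutive layers, and then forget the orientations.

The resulting graph has at most $k(2LT+1)=O(L^4h^5)$ nodes. A shortest $s_i$–$t_i$ path advances one layer at every step. By Lemma 3.1 it is the subdivision of $P_i$. The two proofs above now apply unchanged. ■

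## 4. AN ALGORITHM FOR RIGID INSTANCES

In a rigid instance, if node $a$ precedes node $b$ on some $P_i$, then the segment of $P_i$ between them is the only $a$–$b$ path in $G$. Since $G$ is acyclic, it follows that two of the paths $P_i$ intersect in a subpath or not at all.

**LEMMA 4.1.** *Let $P,Q,Q'$ be the paths of three pairs in a rigid instance. If $Q\cap P$ and $Q'\cap P$ are nonempty and node-disjoint, then $Q$ and $Q'$ are node-disjoint.*

PROOF. Take $a\in Q\cap P$ and $b\in Q'\cap P$. By symmetry, assume that $a$ precedes $b$ on $P$. Note that $b\notin Q$ and $a\notin Q'$. Suppose that $y\in Q\cap Q'$, so that $y\notin P$. There are four cases.

- If $y$ follows $a$ on $Q$ and precedes $b$ on $Q'$, the route $a\to y\to b$ forces $y\in P$.
- If $y$ follows both, the route $a\to b\to y$ forces $b\in Q$.
- If $y$ precedes both, the route $y\to a\to b$ forces $a\in Q'$.
- If $y$ precedes $a$ and follows $b$, then $y\to a\to b\to y$ gives a cycle.

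Each case is a contradiction. ■

PROOF OF THEOREM 1.5. Solve the relaxation, and call the amount sent by pair $i$ the *weight* of $P_i$. The *greedy rule* repeatedly selects a path and discards all paths that share an arc with it, including itself.

Suppose that paths with at most $m^{1/3}$ arcs carry at least half of the weight. Apply the greedy rule to these paths. Each step discards weight at most $m^{1/3}$, so at least $\mathrm{OPT}/(2m^{1/3})$ paths are selected.

Otherwise, the capacity constraints give $\mathrm{OPT}\le2m^{2/3}$. It then suffices to find $\sqrt{\mathrm{OPT}}/2$ arc-disjoint paths. If each path shares arcs with paths of total weight at most $\sqrt{\mathrm{OPT}}$, the greedy rule does so.

If not, take a path $P$ for which this weight exceeds $\sqrt{\mathrm{OPT}}$. The paths that share an arc with $P$ meet it in intervals. Repeatedly select the interval that ends first, and discard all intervals that contain its last arc. Each step discards weight at most 1, so we obtain more than $\sqrt{\mathrm{OPT}}$ arc-disjoint intervals. Keep the first, third, fifth, and so on. These intervals are node-disjoint, and by Lemma 4.1 so are their paths. ■
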